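\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\bl}{\boldsymbol}
\newcommand{\ml}{\mathcal}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Hardness of Improving Greedy Maximal Scheduling with a Second
Priority Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Static Priority (SP) scheduling on general conflict
graphs, where traffic is split into classes, and each class is served
greedily under its own priority vector in its own share of the time.
Performance is measured by the guaranteed throughput, i.e., the
largest multiple of a given rate vector below which all arrival
processes are stable. The best single priority vector is easy to find,
and Li and Negi proposed a heuristic for improving on it with a second
one. We first show that, for every $0<\epsilon<1/2$, it is NP-hard to
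distinguish $n$-link networks where a second vector multiplies the
guaranteed throughput by at least $(\log n)^{1/2-\epsilon}$ from
networks where it gives no gain at all. On $d$-degenerate conflict
graphs with fixed $d\geq 6$, the best polynomial-time approximation
factor lies between $(d+1)/6$ and $d+1$ unless $\mathrm{P=NP}$, and
the upper bound is achieved by ignoring the second vector. We then
apply the method to min-max $s$-$t$ cut on weighted graphs, and raise
its NP-hardness factor from $2-\epsilon$ to $(\log n)^{1/2-\epsilon}$.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Link scheduling in wireless networks involves a trade-off between
throughput and computation. Max-weight scheduling \cite{tassiulas92}
achieves the optimal stability region, but solves an NP-hard problem
in every time slot. Maximal scheduling \cite{chaporkar08} needs very
little computation, but its guarantee has to cover the worst maximal
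schedule.

Static Priority (SP) scheduling lies between these two. Links are
added to the schedule greedily in a pre-computed order, so that all
the optimization is done off-line. Li and Negi \cite{li09,li10} gave a
lower bound stability region for a single priority vector, together
with a fast algorithm which finds the best vector for that region. In
\cite{li10} they showed that Longest Queue First (LQF) scheduling also
stabilizes this region, and that it can be enlarged by time sharing
among $K$ priority vectors. For $K=2$ they formulated the assignment
of parameters as a non-convex problem \textsf{OPT}, and proposed a
heuristic of Expectation-Maximization (EM) type. Their simulations
show a clear gain on two small networks. We are not aware of any
performance guarantee for the heuristic, or of any complexity result
for \textsf{OPT}.

In this paper we ask how far any efficient assignment algorithm can
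go. A very modest goal would be to obtain \emph{some} gain over a
single priority vector whenever a large gain is available. We first
show that even this is impossible on general conflict graphs, unless
$\mathrm{P=NP}$. It is NP-hard to tell a gain of
$(\log n)^{1/2-\epsilon}$ from a gain of exactly one. The large gain
uses equal time shares, as in \textsf{OPT}, whereas the absence of a
gain holds for all time shares. As a function of the degeneracy of the
conflict graph, the resulting inapproximability is tight within a
factor of six.

We next consider two related problems. For fixed $K\geq 3$, a routine
reduction from graph coloring gives a hardness factor of
$n^{1-\epsilon}$. That argument says nothing about $K=2$, since
bipartite graphs are easy to recognize. The case $K=2$ is closer to
min-max $s$-$t$ cut, where one minimizes the largest weight of cut
edges at a vertex. For that problem, Charikar, Gupta and Schwartz
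\cite{charikar17} gave an $O(\sqrt n)$ approximation, and Kalhan,
Makarychev and Zhou \cite{kalhan19} proved NP-hardness within
$2-\epsilon$, which is the best published bound known to us. We obtain
$(\log n)^{1/2-\epsilon}$.

Several ingredients of the proof are borrowed. We start from the
projection games of Moshkovitz and Raz \cite{moshkovitz10} and Dinur
and Steurer \cite{dinur14}. Decoding short lists of labels from
Boolean functions is the usual approach to promise constraint
satisfaction \cite{austrin17,barto21}, and our decoding adapts Nisan's
bound on certificate size in terms of block sensitivity
\cite{nisan91}. We add two things. One is a code indexed by unions of
a few intervals of labels, which is small enough to give the exponent
$1/2$. The other is a conflict graph in which any gain, however small,
forces enough links to choose a class.

The remaining sections are arranged as follows. Section
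\ref{sec_system} gives the model, and Section \ref{sec_two} proves the
main result. Section \ref{sec_related} treats the two related
problems, and Section \ref{sec_conclusion} concludes.

\section{System Model}
\label{sec_system}

This section recalls the model of \cite{li10} and defines the
quantities to be optimized.

\subsection{Network Topology and Priority Vector}

The network is a conflict graph $\ml G=(\ml V,\ml E)$ on $n$ links,
where adjacent links cannot transmit together. The neighbors of link
$i$ form the set $\ml N_i$. The graph is \emph{$d$-degenerate} if its
links can be ordered so that each has at most $d$ earlier neighbors.
For a vector $\bl x$ and a set of links $\ml S$, we write
$x(\ml S)=\sum_{i\in\ml S}x_i$.

A priority vector is a total order of the links. Its matrix $P$ has
$P_{ij}=1$ if $j=i$ or $j$ is a higher priority neighbor of $i$, and
$P_{ij}=0$ otherwise. For $\bl x\succeq\bl 0$ we call $(P\bl x)_i$ the
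\emph{load} of link $i$, and define
\begin{equation*}
\rho(\bl x)=\min_P\|P\bl x\|_\infty ,
\end{equation*}
where the minimum is over all priority vectors. It is attained by
repeatedly giving the lowest free priority to the remaining link with
the lightest closed neighborhood, and removing that link
\cite{li09,li10}. Note that links with $x_i=0$ can be moved to the top
of any order. They then have load zero, and no other load changes.

\subsection{Queueing Network}

Time is slotted, queues start empty, and a scheduled link sends one
packet. An arrival process is any process which is bounded in each
slot and has long-run average rates with probability 1. The network is
rate stable if, with probability 1, the departure rates equal the
arrival rates.

An SP scheduler with $K$ priorities for a rate vector $\bl a$ has
classes $c=0,\ldots,K-1$. It is specified by priority matrices
$P^{(c)}$, time shares $\theta^{(c)}$ with sum one, and a \emph{split}
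$\bl a=\sum_c\bl a^{(c)}$ into nonnegative vectors. Each packet
arriving at link $i$ independently joins sub-queue $c$ with
probability $a^{(c)}_i/a_i$. In every frame of a fixed length, a
fraction $\theta^{(c)}$ of the slots belongs to class $c$. In such a
slot the links are scanned in the order of $P^{(c)}$, and a link is
scheduled if its sub-queue $c$ is nonempty and no neighbor has been
scheduled.

\subsection{Stability Region}

Li and Negi \cite[Theorem 3]{li10} proved that the network is rate
stable if
\begin{equation}\label{eqn_stable}
\|P^{(c)}\bl a^{(c)}\|_\infty<\theta^{(c)}\quad\text{for all }c .
\end{equation}
Minimizing over all splits of $\bl a$, define
\begin{align*}
\rho_K(\bl a)&=\min\ \textstyle\sum_c\rho(\bl a^{(c)}),\\
\bar\rho_K(\bl a)&=K\cdot\min\ \textstyle\max_c\rho(\bl a^{(c)}).
\end{align*}
Then $\lambda\bl a$ satisfies (\ref{eqn_stable}) for some parameters
if and only if $\lambda\rho_K(\bl a)<1$. The quantity $\bar\rho_K$
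plays the same role for equal time shares. In the notation of
\cite{li10}, the region $\ml A_{\text{LQF}}$ is
$\{\bl a:\rho_1(\bl a)<1\}$, and the value of \textsf{OPT} is
$\bar\rho_2(\bl a)/2$. Since $\rho(\bl x)\geq\|\bl x\|_\infty$, and
since the even split is always available,
\begin{equation}\label{eqn_chain}
\|\bl a\|_\infty\leq\rho_K(\bl a)\leq\bar\rho_K(\bl a)
\leq\rho_1(\bl a)=\rho(\bl a).
\end{equation}

The \emph{guaranteed throughput} along $\bl a\neq\bl 0$ is the
supremum of those $\lambda$ for which some SP scheduler with $K$
priorities is rate stable under every arrival process with rates at
most $\lambda\bl a$. The next lemma, proved in the Appendix, shows
that (\ref{eqn_stable}) loses nothing by this measure. It extends an
observation on star graphs in \cite{li09}.

\begin{lemma}\label{lem_throughput}
The guaranteed throughput with $K$ priorities is $1/\rho_K(\bl a)$.
\end{lemma}

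Thus the \emph{gain} from a second priority vector is
$\rho_1(\bl a)/\rho_2(\bl a)$.

\emph{Example:} Take the complete bipartite graph with $m$ links on
each side, and $\bl a=\bl 1$. The lowest priority link always has load
$m+1$, so $\rho_1=m+1$. Using one class for each side gives
$\rho_2=\bar\rho_2=2$, and the gain is $(m+1)/2$.

\section{Hardness of Assigning Two Priorities}
\label{sec_two}

The example shows that a second priority vector can be very valuable.
The following theorem shows that it is hard to find out whether it has
any value.

\begin{theorem}\label{thm_main}
Consider conflict graphs with $n$ links and rate vectors
$\bl a\in\{1,2\}^n$.
\begin{enumerate}
\item For every fixed $0<\epsilon<1/2$, it is NP-hard to distinguish
\begin{equation*}
\bar\rho_2(\bl a)\leq\frac{\rho_1(\bl a)}{(\log n)^{1/2-\epsilon}}
\quad\text{from}\quad\rho_2(\bl a)=\rho_1(\bl a).
\end{equation*}
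\item For every fixed integer $d\geq6$, it is NP-hard to distinguish
$\bar\rho_2(\bl a)\leq 6$ from $\rho_2(\bl a)=d+1$, on $d$-degenerate
graphs with $\rho_1(\bl a)=d+1$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. Suppose that many links conflict
with the same set $\ml I$, and that each of them, together with
$\ml I$, has total rate $\rho_1$. To beat a single priority, each of
these links must overtake some link of $\ml I$ in one of the two
orders. Only a bounded amount of traffic can do so, and hence most of
these links put nearly all their traffic in one class. They behave
like Boolean variables, and their class must be lightly used by
$\ml I$. This lets us test that a variable does not disagree with all
of $k$ given variables. Such tests turn out to be hard to pass, even
when they can be passed with at most one disagreement each.

Formally, for $k\geq2$, a \emph{$k$-star system} consists of a set of
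Boolean variables, two distinct variables $s$ and $t$ among them, and
a list of \emph{tests} $(z;z_1,\ldots,z_k)$. Variables may be repeated
in a test. The size of the system is its total number of variables and
tests. An assignment is a $\{0,1\}$-valued function $f$ on the
variables with $f(s)\neq f(t)$. Position $i$ of a test
\emph{disagrees} if $f(z_i)\neq f(z)$. The assignment is
\emph{strong} if at most one position disagrees in every test, and
\emph{weak} if at most $k-1$ positions disagree in every test.

\subsection{From Star Systems to Networks}

\begin{lemma}\label{lem_network}
From a $k$-star system of size $m$ one can construct a
$(k+1)$-degenerate conflict graph with $n\leq mk^{O(k^2)}$ links and
rates $\bl a\in\{1,2\}^n$, in time polynomial in this bound, such that
\begin{enumerate}
\item $\rho_1(\bl a)=k+2$;
\item if a strong assignment exists, then $\bar\rho_2(\bl a)\leq6$;
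\item if $\rho_2(\bl a)<k+2$, then a weak assignment exists.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $M=3(k+2)^2$. To \emph{attach a block of rate $r$} to a set
$\ml I$ means to add $M$ new links of rate $r$, each adjacent to
exactly the links of $\ml I$. We build a \emph{pool} $\ml T_z$ for
every variable $z$, and then add the tests. As in Zykov's construction
\cite{zykov49}, we attach new links to every admissible choice of old
ones.
\begin{itemize}
\item For each variable $z\neq t$, create a \emph{core} of $k+1$
isolated links of rate 1, and attach a block of rate 1 to it. This
block is $\ml T_z$.
\item To every $(k+1)$-subset of $\ml T_s$, attach a block of rate 1.
The union of these blocks is $\ml T_t$.
\item For each test $(z;z_1,\ldots,z_k)$ and each choice of distinct
links $v_i\in\ml T_z\cup\ml T_{z_i}$, $1\leq i\leq k$, attach a block
of rate 2 to $\{v_1,\ldots,v_k\}$.
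\end{itemize}
Each pool has at most $M^{k+2}$ links, so a test produces at most
$(2M^{k+2})^k$ blocks. This gives the bound on $n$. Note that every
block satisfies
\begin{equation}\label{eqn_tight}
r+a(\ml I)=r+|\ml I|=k+2 .
\end{equation}

In the order of creation, every link has at most $k+1$ earlier
neighbors and load at most $k+2$. In any order, the lowest priority
link among $\ml T_s$ and its core has load at least $k+2$. This proves
the degeneracy bound and 1).

We next prove 2). Let $f$ be strong. Put all the traffic of $\ml T_z$
in class $f(z)$. Put the core of $z$, and the blocks of every test
$(z;z_1,\ldots,z_k)$, in class $1-f(z)$. In each class, give the top
priorities to the links without traffic in that class, and order the
others by creation. A link of rate 1 has no earlier neighbor in its
own class, where for $\ml T_t$ we use $f(s)\neq f(t)$. A link of rate
2 has at most one such neighbor, because $f$ is strong. All loads are
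at most 3, so $\bar\rho_2(\bl a)\leq6$.

We finally prove 3). Fix a split and two priority vectors whose
maximum loads $\tau_c=\|P^{(c)}\bl a^{(c)}\|_\infty$ satisfy
\begin{equation}\label{eqn_gain}
\tau_0+\tau_1<k+2 .
\end{equation}
Let $\eta=(k+2)^{-2}$, and call a link $v$ \emph{$c$-pure} if
$a^{(1-c)}_v\leq\eta\tau_{1-c}$. We claim that every block, of rate
$r$ and attached to $\ml I$, can be given a \emph{color} $c$ such that
it contains $k+1$ links which are $c$-pure, and
\begin{equation}\label{eqn_color}
\tau_c+\frac{\tau_{1-c}}{k+2}\geq r+y_c ,
\end{equation}
where $y_c$ is the number of $c$-pure links in $\ml I$.

To see this, let $u_c$ be the lowest priority link of $\ml I$ in order
$c$, and let $\ml H_c$ be the set of links of the block which are
above $u_c$ in that order. The load of $u_c$ gives
\begin{equation}\label{eqn_high}
a^{(c)}(\ml H_c)\leq\tau_c .
\end{equation}
A link $v$ of the block outside $\ml H_c$ is below all of $\ml I$, so
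\begin{equation}\label{eqn_low}
a^{(c)}_v+a^{(c)}(\ml I)\leq\tau_c .
\end{equation}
If $v$ were outside both $\ml H_0$ and $\ml H_1$, then adding
(\ref{eqn_low}) for $c=0,1$ and using (\ref{eqn_tight}) would
contradict (\ref{eqn_gain}). Thus $\ml H_0\cup\ml H_1$ is the whole
block.

For each $c$, discard the links $v\in\ml H_c$ with
$a_v^{(c)}>\eta\tau_c$. By (\ref{eqn_high}), at most $2/\eta$ links
are discarded in total, so at least $(k+2)^2\geq2(k+1)$ remain. No
remaining link lies in both sets, since its rate would then be at most
$\eta(\tau_0+\tau_1)<1$. Hence, for some $c$, at least $k+1$ remaining
links lie in $\ml H_{1-c}\setminus\ml H_c$. These links are $c$-pure.
Applying (\ref{eqn_low}) to one of them gives
\begin{equation*}
\tau_c\geq r+y_c-(y_c+1)\eta\tau_{1-c}.
\end{equation*}
Since $y_c+1\leq k+2$, the claim follows.

Fix such a color for every block. If all links of $\ml I$ are
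$c$-pure, then $r+y_c=k+2$, and color $c$ would make
(\ref{eqn_color}) contradict (\ref{eqn_gain}). Therefore,
\begin{equation}\label{eqn_flip}
\text{all of $\ml I$ is $c$-pure}\ \Longrightarrow\
\text{the color is $1-c$}.
\end{equation}

For $z\neq t$, let $f(z)$ be the color of $\ml T_z$, and set
$f(t)=1-f(s)$. Every pool $\ml T_z$ contains $k+1$ links which are
$f(z)$-pure. For $z=t$, this follows from (\ref{eqn_flip}), applied to
the block attached to $k+1$ links of $\ml T_s$ which are $f(s)$-pure.

Suppose that all $k$ positions of some test $(z;z_1,\ldots,z_k)$
disagree under $f$. Then each set $\ml T_z\cup\ml T_{z_i}$ contains
$k+1$ links which are $0$-pure and $k+1$ which are $1$-pure. So for
every $0\leq y\leq k$ there is a block $\ml B_y$ of rate 2, attached
to $y$ links which are $1$-pure and $k-y$ links which are $0$-pure. By
(\ref{eqn_flip}), $\ml B_0$ has color 1 and $\ml B_k$ has color 0.
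Choose $y$ such that $\ml B_y$ has color 1 and $\ml B_{y+1}$ has color
0. Then (\ref{eqn_color}) gives
\begin{align*}
\tau_1+\frac{\tau_0}{k+2}&\geq 2+y,\\
\tau_0+\frac{\tau_1}{k+2}&\geq 2+(k-y-1).
\end{align*}
The sum is $(\tau_0+\tau_1)\frac{k+3}{k+2}\geq k+3$, which contradicts
(\ref{eqn_gain}). Thus $f$ is weak.
\end{IEEEproof}

\subsection{Hardness of Star Systems}

A \emph{projection game} is a bipartite multigraph $(U,W,F)$ without
isolated vertices, with a nonempty label set $\Sigma_v$ for each
vertex $v$, and a map $\pi_e:\Sigma_u\to\Sigma_w$ for each edge
$e=(u,w)\in F$. A labeling $\ell$ satisfies $e$ if
$\pi_e(\ell(u))=\ell(w)$. The \emph{value} of the game is the largest
fraction of edges satisfied by a labeling. Let $R\geq2$ be an upper
bound on the sizes of the label sets.

The usual long code would have a variable for each of the $2^R$ sets
of labels at a vertex. We keep only $R^{O(k)}$ sets for each edge.

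\begin{lemma}\label{lem_star}
From a projection game one can construct a $k$-star system of size at
most $|F|R^{O(k^2)}$, in time polynomial in this bound, such that
\begin{enumerate}
\item if the value is 1, then a strong assignment exists;
\item if a weak assignment exists, then the value exceeds $k^{-3}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $w\in W$, fix one linear order of $\Sigma_w$. For $u\in U$, fix
one linear order of $\Sigma_u$ for each edge $e$ at $u$, in which
every nonempty fiber of $\pi_e$ is an interval. Call
$S\subseteq\Sigma_v$ \emph{simple} if it is a union of at most $k$
intervals in one of the orders of $v$, and \emph{small} if $|S|<k$.
Small sets are simple with respect to every order.

The variables are $s$, $t$, and a variable $[v,S]$ for each vertex $v$
and each simple set $S$. An equality $z=z'$ is expressed by the test
$(z;z',\ldots,z')$, which forces $f(z)=f(z')$ in a weak assignment.
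There are three kinds of tests.
\begin{itemize}
\item[(a)] The equalities $[v,\emptyset]=s$ and $[v,\Sigma_v]=t$ for
every $v$, and $[w,B]=[u,\pi_e^{-1}(B)]$ for every edge $e=(u,w)$ and
every small $B\subseteq\Sigma_w$. The set $\pi_e^{-1}(B)$ is simple by
the choice of orders.
\item[(b)] For every order of every vertex $v$, and all disjoint
nonempty intervals $J_1,\ldots,J_k$ with union $S$, the test
\begin{equation*}
([v,S];[v,S\setminus J_1],\ldots,[v,S\setminus J_k]).
\end{equation*}
\item[(c)] For every $u\in U$ and all disjoint nonempty small sets
$B_1,\ldots,B_k\subseteq\Sigma_u$, the test
\begin{equation*}
([u,\emptyset];[u,B_1],\ldots,[u,B_k]).
\end{equation*}
\end{itemize}
There are at most $2|F|$ orders, each with at most $R^2$ nonempty
intervals, and a vertex has at most $(R+1)^k$ small sets. This gives
the size bound.

Suppose that $\ell$ satisfies every edge. Set $f(s)=0$, $f(t)=1$, and
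let $f[v,S]=1$ exactly when $\ell(v)\in S$. All equalities in (a)
hold. In (b) and (c), position $i$ disagrees only if the label of the
vertex lies in $J_i$ or $B_i$, respectively. These sets are disjoint,
so $f$ is strong.

Conversely, let $f$ be weak. After complementing $f$ if necessary, we
have $f(s)=0$ and $f(t)=1$. Call a simple set $S$ \emph{positive} at
$v$ if $f[v,S]=1$. By (a), $\Sigma_v$ is positive and $\emptyset$ is
not.

We first show that every positive set contains a small positive set.
Fix an order in which the given set is a union of at most $k$
intervals. Among its positive subsets of this form, let $S$ have the
fewest elements. If $|S|\geq k$, then $S$ can be partitioned into
exactly $k$ nonempty intervals $J_1,\ldots,J_k$. By (b), some
$S\setminus J_i$ is positive, which contradicts the choice of $S$.
Thus $S$ is small.

For $w\in W$, let $L_w$ be a small positive set. For $u\in U$, take a
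maximal family of pairwise disjoint small positive sets, and let $L_u$
be its union. By (c), the family has fewer than $k$ members. Hence
\begin{equation*}
0<|L_w|<k,\qquad 0<|L_u|<k^2 ,
\end{equation*}
and by maximality $L_u$ meets every small positive set at $u$.

Now consider an edge $e=(u,w)$. By (a), the set $\pi_e^{-1}(L_w)$ is
positive at $u$. It contains a small positive set, and therefore it
meets $L_u$. If every vertex $v$ independently chooses a uniform label
from $L_v$, then $e$ is satisfied with probability at least
$1/(|L_u||L_w|)>k^{-3}$. This holds for every edge, so the value
exceeds $k^{-3}$.
\end{IEEEproof}

\subsection{Proof of the Theorem and Its Consequences}

We need games with a small value and moderate label sets. The next
lemma is a direct combination of \cite{moshkovitz10} and
\cite{dinur14}; details are in the Appendix.

\begin{lemma}\label{lem_game}
For every fixed $0<\epsilon<1/2$, there is a polynomial-time reduction
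from 3SAT formulas of sufficiently large size $N$ to projection games
with $\log R=O((\log N)^\epsilon)$. Satisfiable formulas give value 1,
and unsatisfiable formulas give value at most $(\log N)^{-2}$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm_main}]
Apply Lemmas \ref{lem_game}, \ref{lem_star} and \ref{lem_network} in
turn, with an integer $k$ satisfying
\begin{equation}\label{eqn_k}
2\leq k\leq(\log N)^{(1-\epsilon)/2}.
\end{equation}
The network has $n\leq|F|(kR)^{O(k^2)}$ links. Since
$k^2\log(kR)=O(\log N)$, we have $n\leq N^{O(1)}$, and the reduction
takes polynomial time. In all cases $\rho_1(\bl a)=k+2$.

If the formula is satisfiable, there is a strong assignment, and
$\bar\rho_2(\bl a)\leq6$. Otherwise the value of the game is at most
$(\log N)^{-2}\leq k^{-3}$. Then there is no weak assignment, and
$\rho_2(\bl a)=k+2$ by Lemma \ref{lem_network} and (\ref{eqn_chain}).

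For 1), take the largest $k$ allowed by (\ref{eqn_k}). As
$\log n=O(\log N)$, we have $(k+2)/6>(\log n)^{1/2-\epsilon}$ for
large $N$. For 2), take $\epsilon=1/4$ and $k=d-1$.
\end{IEEEproof}

The theorem has the following consequence for priority assignment
algorithms.

\begin{corollary}\label{cor_search}
Let $0<\epsilon<1/2$, and assume $\mathrm{P\neq NP}$. No
polynomial-time algorithm finds a split and two priority vectors with
\begin{equation}\label{eqn_beat}
\|P^{(0)}\bl a^{(0)}\|_\infty+\|P^{(1)}\bl a^{(1)}\|_\infty
<\rho_1(\bl a)
\end{equation}
on all instances with
$\rho_1(\bl a)/\bar\rho_2(\bl a)\geq(\log n)^{1/2-\epsilon}$. Further,
neither $\rho_2$ nor \textsf{OPT} can be approximated within
$(\log n)^{1/2-\epsilon}$ in polynomial time.
\end{corollary}

\begin{IEEEproof}
Inequality (\ref{eqn_beat}) is easy to check, and cannot hold when
$\rho_2=\rho_1$. So such an algorithm would separate the two cases of
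Theorem \ref{thm_main}. An approximation algorithm would also separate
them, since in its proof both $\rho_2$ and $\bar\rho_2$ are at most 6
in one case, and equal to $k+2$ in the other.
\end{IEEEproof}

Each iteration of the EM algorithm in \cite{li10} takes polynomial
time. Thus the corollary covers any polynomial number of iterations,
from any starting point computed in polynomial time. Unless
$\mathrm{P=NP}$, there are networks with a large available gain on
which such a run does no better than one priority vector.

Part 2) of the theorem is tight up to the constant. On a
$d$-degenerate graph, the order in the definition of degeneracy and
(\ref{eqn_chain}) give
\begin{equation}\label{eqn_upper}
\rho_1(\bl a)\leq(d+1)\|\bl a\|_\infty\leq(d+1)\rho_K(\bl a).
\end{equation}
Hence a single priority vector approximates both $\rho_2$ and
\textsf{OPT} within $d+1$, while for fixed $d\geq6$ any factor below
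$(d+1)/6$ is NP-hard.

\section{More Priorities and Min-Max Cuts}
\label{sec_related}

\subsection{Three or More Priorities}

For completeness we record the case $K\geq3$, which needs only the
standard blow-up of a graph. By (\ref{eqn_upper}), one priority vector
always gives a factor of $n$, so the exponent below is optimal.

\begin{theorem}
For fixed $K\geq3$ and $0<\epsilon<1$, it is NP-hard to approximate
$\rho_K$ or $\bar\rho_K$ within $n^{1-\epsilon}$, even for
$\bl a=\bl 1$.
\end{theorem}

\begin{IEEEproof}
We reduce from $K$-colorability \cite{garey79}. Given a graph $H$ on
$h$ vertices, replace each vertex by $m=h^{\lceil2/\epsilon\rceil}$
nonadjacent copies, and join all copies of adjacent vertices. Then
$n=hm$ and $m\geq n^{1-\epsilon/2}$. If $H$ is $K$-colorable, one
class for each color gives $\bar\rho_K\leq K$.

Otherwise, consider any split. Each link has rate at least $1/K$ in
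some class. So for each vertex of $H$ we can choose a class, and at
least $m/K$ copies with rate at least $1/K$ in that class. Two
adjacent vertices choose the same class. In any order, the lowest of
their chosen copies has load at least $m/K^2$. Thus
$\rho_K\geq m/K^2$, and the gap $m/K^3$ exceeds $n^{1-\epsilon}$ for
large $h$.
\end{IEEEproof}

\subsection{Min-Max Cuts}

In min-max $s$-$t$ cut \cite{charikar17}, the input is an undirected
graph with edge weights and terminals $s,t$. The cost of a cut
separating the terminals is the maximum, over all vertices, of the
weight of cut edges at that vertex. It is a special case of min-max
multicut and min-max correlation clustering with the same vertex-wise
objective \cite{charikar17}, so the next theorem applies to these
problems on general weighted graphs as well.

\begin{theorem}
For fixed $0<\epsilon<1/2$, it is NP-hard to approximate min-max
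$s$-$t$ cut on weighted $n$-vertex graphs within
$(\log n)^{1/2-\epsilon}$.
\end{theorem}

\begin{IEEEproof}
Take the star system in the proof of Theorem \ref{thm_main}, with the
largest $k$ in (\ref{eqn_k}). Create a vertex for each variable. For
each test $(z;z_1,\ldots,z_k)$, add new vertices $b,b_1,\ldots,b_k$,
edges $bz$ and $b_iz_i$ of weight $k$, and edges $bb_i$ of weight 1.
The graph has $n\leq N^{O(1)}$ vertices.

Given a strong assignment, separate the variables by their values, and
put $b$ with $z$ and $b_i$ with $z_i$. This cut has cost at most 1.
Conversely, a cut of cost less than $k$ contains no edge of weight
$k$, and at most $k-1$ unit edges at each $b$. It therefore defines a
weak assignment. The gap is $k$, which exceeds
$(\log n)^{1/2-\epsilon}$ for large $N$.
\end{IEEEproof}

\section{Conclusion}
\label{sec_conclusion}

We studied the assignment of priority vectors for the SP scheduler of
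\cite{li10}. With two vectors, it is NP-hard to distinguish a gain of
$(\log n)^{1/2-\epsilon}$ from no gain. On graphs of fixed degeneracy,
a single vector already has the best polynomial-time approximation
factor up to a constant, unless $\mathrm{P=NP}$. These results concern
general conflict graphs and the throughput guaranteed over all arrival
processes, and they leave room for good algorithms under geometric
interference or independent arrivals. We have not shown that the
exponent $1/2$ is optimal. Also, the networks of Lemma
\ref{lem_network} have an evident 3-coloring, so our proof does not
limit an algorithm which may use three vectors when two would suffice.

\appendix

This appendix supplies the projection games and the queueing argument
used above.

\subsection{Proof of Lemma \ref{lem_game}}

We use two published results, which were combined in the same way in
\cite{dinur14}.

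\emph{Moshkovitz and Raz \cite{moshkovitz10}:} There is a constant
$C\geq1$ such that, for any $0<\delta\leq1/2$ which may depend on $N$,
a 3SAT formula of size $N$ reduces to a projection game with
$\mathrm{poly}(N,1/\delta)$ edges and label sets of size at most
$\exp(\delta^{-C})$, in time polynomial in these quantities. The value
is 1 if the formula is satisfiable, and at most $\delta$ otherwise.

\emph{Dinur and Steurer \cite{dinur14}:} If a projection game has
value at most $\delta$, then its $q$-fold parallel repetition has
value at most $(4\delta)^{q/4}$. Here the repetition is the projection
game whose vertices, edges and labels are $q$-tuples of the original
ones, with the maps applied to each coordinate.

Apply the first result with $\delta=(\log N)^{-\epsilon/C}$. If its
maps are only partial, we make them total as follows. Replace each
edge by $\lceil1/\delta\rceil$ copies, and let the $j$-th copy send
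all labels outside its domain to a new label $\bot_j$. A vertex of $W$
with a new label satisfies at most a fraction $\delta$ of its edges,
so the value in the unsatisfiable case is at most $2\delta$.

Now repeat the game $q=\lceil9C/\epsilon\rceil$ times. Since $q$ is
constant, the size is polynomial and $\log R=O((\log N)^\epsilon)$.
Value 1 is preserved. In the unsatisfiable case the value is at most
$(8\delta)^{q/4}=O((\log N)^{-9/4})$, which is below $(\log N)^{-2}$
for large $N$.

\subsection{Proof of Lemma \ref{lem_throughput}}

If $\lambda\rho_K(\bl a)<1$, choose parameters with rational time
shares which satisfy (\ref{eqn_stable}) for $\lambda\bl a$. With the
same splitting probabilities, (\ref{eqn_stable}) also holds for all
smaller rates. So the guaranteed throughput is at least
$1/\rho_K(\bl a)$.

For the converse, absorb $\lambda$ into $\bl a$, suppose that
$\rho_K(\bl a)>1$, and fix any SP scheduler. Some class $c$, with
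rates $\bl x=\bl a^{(c)}$ and share $\theta=\theta^{(c)}$, has
$\rho(\bl x)>\theta$. Since links of rate zero can be moved to the top
without changing the other loads, there is a link $v$ with $x_v>0$ and
\begin{equation*}
x_v+x(\ml J)>\theta ,
\end{equation*}
where $\ml J$ is the set of its higher priority neighbors $j$ in class
$c$ with $x_j>0$. If $\theta=0$, this sub-queue of $v$ is never
served, so assume $\theta>0$.

Let $\sigma=\max(\theta,x(\ml J))$. We define arrivals with a large
fixed period $L$, which is a multiple of the frame length. In each
period, reserve disjoint intervals of $\lfloor x_jL/\sigma\rfloor$
slots for the links $j\in\ml J$. Link $j$ receives
$\lfloor a_jL\rfloor$ packets at the start of its interval, link $v$
receives $\lfloor a_vL\rfloor$ packets once per period, and all other
links receive nothing. This process is bounded in each slot, and its
rates are at most $\bl a$.

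The interval of $j$ contains $\theta x_jL/\sigma+O(1)$ slots of class
$c$. The number of packets joining sub-queue $c$ at its start is
binomial, with mean $x_jL+O(1)$ and variance $O(L)$. At most one
packet leaves per slot. So the number of class $c$ slots of the
interval in which the sub-queue is nonempty is at least the smaller of
these two numbers, up to $O(1)$. As $\theta\leq\sigma$, this lower
bound has mean at least $\theta x_jL/\sigma-O(\sqrt L)$.

In each such slot, the highest priority backlogged link of $\ml J$
transmits and blocks $v$. The lower bounds are i.i.d.\ across periods.
By the strong law of large numbers, the class $c$ departure rate of
$v$ is therefore at most
\begin{equation*}
\theta-\frac{\theta x(\ml J)}{\sigma}+O(L^{-1/2}).
\end{equation*}
The first two terms sum to $\max(0,\theta-x(\ml J))<x_v$, while the
class $c$ arrival rate of $v$ is $x_v-O(1/L)$. For large $L$ the
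network is not rate stable.

\end{document}
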